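\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\bb}[1]{\mathbf{#1}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{Mixed moments of large time-lagged correlation matrices
invisible to the quaternionic Green's function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how much of a non-Hermitian ensemble is fixed by its quaternionic
Green's function. Let $Y=\frac1T XAX^\dagger$, where $X$ is an $N\times T$
complex Gaussian matrix, $N/T\to r\in(0,\infty)$, and $A$ is deterministic
and bounded, with convergent mixed moments. We prove that the limiting
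Green's function fixes the mixed moments of $Y$, among all bounded
ensembles, if and only if $A$ is asymptotically a complex multiple of a
Hermitian matrix. The remaining cases include the lagged correlation
matrices of white noise with lag $\tau$, $\tau/T\to\beta<1$. For each of
them we construct data, with dependent entries, that give the same Green's
function and different mixed moments. If quaternions are replaced by
$k\times k$ blocks, fixing all moments up to order $n$ in these cases
requires $k\geq cn/\log n$, while $k=n$ suffices. Near the Ginibre
ensemble we find all the constraints: they are $\lfloor n^2/4\rfloor+2$
linear conditions at order $n$. The main tool is a multivariate version of
a theorem of Bercovici and Voiculescu on perturbed free cumulants.
\end{abstract}

\tableofcontents

\section{Introduction}

A bounded Hermitian ensemble is described, in the limit of large size, by
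one function. Its Green's function gives the spectral density and generates
all the moments. Correlations between time series taken at different
instants lead to matrices $\bb Y$ that are not Hermitian, and such matrices
have many more moments. There is a \emph{mixed moment} for each word in
$\bb Y$ and $\bb Y^\dagger$. Together the mixed moments govern the singular
values of the powers of $\bb Y$ and of all other polynomials in $\bb Y$ and
$\bb Y^\dagger$.

The usual substitute for the Green's function is a $2\times2$ matrix $G(Q)$
depending on a quaternion $Q$~\cite{JNPZ,FZ,JN}. Its diagonal entries are
used to compute the spectral density, and its off-diagonal entries to
compute the eigenvector correlator of Chalker and Mehlig~\cite{CM,JNNPZ}.
Nowak and Tarnowski~\cite{NT} derived an equation for $G$ in the ensemble
\begin{equation}
\bb Y=\frac1T\bb X\bb A\bb X^\dagger, \label{eq:Y}
\end{equation}
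with $\bb X$ an $N\times T$ Gaussian matrix and $\bb A$ arbitrary, and
applied it to lagged correlation matrices. Limiting eigenvalue
distributions of such matrices were later established rigorously
in~\cite{BH,YY}.

Section 4.1 of~\cite{NT} also states that $G$ encodes all mixed moments,
and gives a rule for reading them off. If this were so, the equation for
$G$ would solve the model~\eqref{eq:Y} completely. The rule, however,
returns sums of different moments from the sixth order on. This observation
does not settle the matter. Moments satisfy positivity conditions, and for
a given ensemble these may force the individual terms once all the sums are
known. This does happen for every normal ensemble. One has to decide
whether a second ensemble with the \emph{prescribed} Green's function
exists.

Several lines of earlier work bear on this question.\\
(i) \textit{Linearization.} In operator-valued free probability a
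distribution is recovered from the Green's functions of all block sizes
together~\cite{V00}, and it is well understood that one size need not be
enough in general. In applications the size grows with the polynomial being
studied~\cite{HT,BMS}.\\
(ii) \textit{Super-identical pseudospectra.} Two deterministic matrices of
the same size have the same $G$ exactly when their shifts by any
$z\in\mathbb C$ have the same singular values. Fortier Bourque and
Ransford~\cite{FBR} found such a pair of size $4$ whose squares have
different norms; see also~\cite{RW}. This is the closest earlier example.
They also proved that a generic matrix of a fixed size is determined by
these data, up to finitely many unitary equivalence classes. Neither result
decides the question for a given large random matrix.\\
(iii) \textit{Superconvergence.} For one Hermitian variable, Bercovici and
Voiculescu~\cite{BV} proved that a sufficiently small analytic perturbation
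of the semicircular R-transform is the R-transform of a probability
measure.\\
(iv) \textit{Free transport.} Guionnet and Shlyakhtenko~\cite{GS} realized
free Gibbs states with nearly quadratic potentials as power series in
semicircular variables; see also~\cite{DGS}. There the potential is
prescribed, whereas we have to prescribe the cumulants.

In this paper we answer the question for all models~\eqref{eq:Y} with
complex Gaussian $\bb X$, $N/T\to r\in(0,\infty)$, and a bounded
deterministic $\bb A$ whose mixed moments converge. The competing ensembles
are arbitrary, apart from having bounded norm and convergent mixed moments.

Section~\ref{sec:tools} prepares the tools. The essential one is a version
of (iii) for several non-commuting variables and finitely many perturbed
cumulants (Theorem~\ref{thm:real}). In Section~\ref{sec:gin} we describe
all small changes of finitely many Ginibre moments that are compatible with
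the Ginibre Green's function. This is the first main result. As a
consequence we list the words whose moments are always determined by $G$.

Section~\ref{sec:lag} contains the second main result
(Theorem~\ref{thm:main}). The Green's function of~\eqref{eq:Y} fixes the
mixed moments if and only if $\bb A$ is asymptotically a complex multiple
of a Hermitian matrix. Otherwise no fixed block size is enough, and the
moments up to order $n$ require blocks of size at least $cn/\log n$. This
lower bound is optimal up to the logarithm. None of this affects the
formulas of~\cite{NT} for densities and correlators; it limits what else
can be deduced from $G$. Section~\ref{sec:concl} concludes, and two proofs
are placed in the appendices.

\textit{Notation.} Large matrices are bold and their limits are in lower
case. $\Tr$ is the trace and $\tr$ is the trace divided by the size. For a
tuple $(x_i)$ and a word $u=u_1\ldots u_n$ we put $|u|=n$ and
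$x^u=x_{u_1}\cdots x_{u_n}$. For a single matrix the letters are
$1,\bar1$, with $\bb Y_1=\bb Y$ and $\bb Y_{\bar1}=\bb Y^\dagger$. The word
of the adjoint $(x^u)^*$ is $u^*$. Ginibre matrices are complex. Ginibre
and GUE matrices of size $N$ have entries of variance $1/N$.

\section{Green's functions and free cumulants}\label{sec:tools}

\subsection{Ensembles and their moments}

By an \emph{ensemble} we mean a sequence of random matrices of growing
size, or of finite tuples of them, with two properties. Almost surely the
norms are eventually below a constant, and the normalized traces of all
words converge almost surely to constants $m_u$. The limit is a tuple $x$
in a $C^*$-algebra with a tracial state $\varphi$, and $m_u=\varphi(x^u)$.
The free cumulants $\kappa_u$ are defined by
\begin{equation}
m_u=\sum_{\mathcal P\in NC(|u|)}\ \prod_{V\in\mathcal P}\kappa_{u|V},
\label{eq:mc}
\end{equation}
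where the sum runs over non-crossing partitions. Mixed cumulants of free
tuples vanish, so cumulants add under free addition~\cite{NS}.

We identify an array $e=(e_u)$ with the formal series
$\sum_ue_u\zeta^u$ in non-commuting variables, and write $e^{(n)}$ for its
part of degree $n$. The array is \emph{cyclic} if $e_u$ is unchanged by
rotations of $u$. It is \emph{Hermitian} if $e=e^*$, where
$(e^*)_u=\overline{e_{u^*}}$. Rotations and the reflection preserve
$NC(n)$. Hence, for any arrays related by~\eqref{eq:mc}, $m$ has either
property if and only if $\kappa$ has it. The moments of an ensemble have
both.

A tuple $\Lambda=(\Lambda_i)$ of $k\times k$ matrices defines a
\emph{Green's function of size $k$},
\begin{equation}
G_\Lambda(Q)=(\id\otimes\varphi)
\Big[\Big(Q\otimes1-\sum_i\Lambda_i\otimes x_i\Big)^{-1}\Big]
=Q^{-1}\sum_{n\geq0}m^{(n)}(\Lambda Q^{-1}). \label{eq:G}
\end{equation}
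Here $Q$ is a $k\times k$ matrix with a small inverse, $m^{(0)}=1$, and
$\Lambda B$ stands for the tuple $(\Lambda_iB)$. We call an array $e$
\emph{invisible to $\Lambda$} if $e^{(n)}(\Lambda B)=0$ for all $n$ and all
$k\times k$ matrices $B$. Two ensembles have the same $G_\Lambda$ exactly
when the difference of their moments is invisible to $\Lambda$.

\begin{lemma}\label{lem:inv}
\emph{(a)} A cyclic array $e$ is invisible to $\Lambda$ if and only if
$\Tr e^{(n)}(\Lambda B)=0$ for all $n$ and $B$.\\
\emph{(b)} Let $(m,\kappa)$ and $(\tilde m,\tilde\kappa)$ be pairs of
arrays related by~\eqref{eq:mc}. If $\tilde\kappa-\kappa$ is invisible to
$\Lambda$, then so is $\tilde m-m$.
\end{lemma}

\begin{proof}
(a) Suppose that the traces vanish. Replace $B$ by $B(1+tH)$ and
differentiate at $t=0$. As $e$ is cyclic, the result is
$n\Tr[e^{(n)}(\Lambda B)H]=0$, and $H$ is arbitrary. The converse is
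trivial.

(b) Sort the partitions in~\eqref{eq:mc} by the block of the first letter.
This shows that the formal series $F(t)=\sum_nt^nm^{(n)}(\Lambda B)$ obeys
\[
F(t)=1+\sum_{n\geq1}t^n\kappa^{(n)}\big(\Lambda BF(t)\big),
\]
see~\cite[Lecture 16]{NS}. The equation determines $F$ order by order. It
involves the cumulants only through the polynomial maps
$B'\mapsto\kappa^{(n)}(\Lambda B')$, which are the same for $\kappa$ and
$\tilde\kappa$.
\end{proof}

\subsection{What the quaternionic Green's function encodes}

The quaternionic Green's function $G$ is the case $x=(y,y^*)$,
\[
\Lambda_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
\Lambda_{\bar1}=\begin{pmatrix}0&0\\0&1\end{pmatrix},\qquad
Q=\begin{pmatrix}z&i\bar w\\ iw&\bar z\end{pmatrix}.
\]
For $w\neq0$ the inverse in~\eqref{eq:G} exists and has norm at most
$1/|w|$, and $G$ is the limit of the averaged block trace used
in~\cite{NT}. It is real analytic on the connected set $\{w\neq0\}$. The
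expansion~\eqref{eq:G} therefore determines it everywhere, also for $z$
inside the spectrum. Conversely, the values at quaternions determine the
whole expansion, because $z,\bar z,w,\bar w$ are algebraically independent.
We note that
\begin{equation}
G_{\bar11}(Q)=-iw\,\varphi\Big[\big((z-y)(z-y)^*+|w|^2\big)^{-1}\Big],
\label{eq:off}
\end{equation}
so $G$ determines the limiting law of the singular values of $\bb Y-z$ for
each $z$.

Say that a word belongs to the \emph{class} $(p,q,j)$ if it has $p$ letters
$1$ and $q$ letters $\bar1$, and if, read on a circle, it has $j$ places
where $1$ is followed by $\bar1$. The \emph{class sums} of an array are the
sums of its entries over these classes.

\begin{proposition}\label{prop:class}
Two ensembles have the same quaternionic Green's function if and only if
their mixed moments have the same class sums. There are
$\lfloor n^2/4\rfloor+2$ classes of words of length $n$.
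\end{proposition}

\begin{proof}
For $u$ in the class $(p,q,j)$,
\[
\Tr(\Lambda B)^u=B_{u_1u_2}B_{u_2u_3}\cdots B_{u_nu_1}
=B_{11}^{\,p-j}B_{\bar1\bar1}^{\,q-j}(B_{1\bar1}B_{\bar11})^j .
\]
Different classes give different monomials. By Lemma~\ref{lem:inv}(a), a
cyclic array is therefore invisible to this $\Lambda$ exactly when its
class sums vanish. There are two classes with $pq=0$, and otherwise
$1\leq j\leq\min(p,q)$. Finally,
$\sum_{p=1}^{n-1}\min(p,n-p)=\lfloor n^2/4\rfloor$.
\end{proof}

Table~\ref{tab} compares the number of classes with the number of moments.
They first differ at $n=6$, where, for example,
$\bb Y^2\bb Y^\dagger\bb Y^2\bb Y^\dagger$ and
$\bb Y^3\bb Y^\dagger\bb Y\bb Y^\dagger$ share a class.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccccccc}
order $n$&1&2&3&4&5&6&7&8&9&10\\ \hline
words up to rotation&2&3&4&6&8&14&20&36&60&108\\
classes&2&3&4&6&8&11&14&18&22&27
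\end{tabular}
\caption{Numbers of mixed moments and of class sums.\label{tab}}
\end{table}

Positivity can make up for the missing information. The classes of
$y^py^{*q}$ and of $(yy^*)^2$ consist of the rotations of one word. Thus
$G$ determines
\[
\varphi\big([y,y^*]^2\big)=2\varphi\big((yy^*)^2\big)-2\varphi(y^2y^{*2}).
\]
If this number is zero, the Cauchy--Schwarz inequality lets us commute $y$
and $y^*$ under $\varphi$, and every moment equals some
$\varphi(y^py^{*q})$. We obtain the following.

\begin{corollary}\label{cor:normal}
If an ensemble satisfies $\varphi([y,y^*]^2)=0$, then every ensemble with
the same quaternionic Green's function has the same mixed moments.
\end{corollary}

\subsection{A recipe for ensembles with prescribed cumulants}

Lemma~\ref{lem:inv} suggests adding an invisible array to the cumulants.
For this to be useful, the new cumulants must belong to an actual ensemble,
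and they must be matched exactly at all orders. In classical probability
one cannot change finitely many higher cumulants of a Gaussian while
keeping the others, by Marcinkiewicz's theorem. In free probability one
can.

\begin{theorem}\label{thm:real}
Let $\kappa^0$ be the cumulants of $d$ free standard semicircular elements
$s_1,\dots,s_d$. For every $n$ there is $\varepsilon=\varepsilon(d,n)>0$
with the following property. Let $e$ be a cyclic Hermitian array, supported
on words of length $1,\dots,n$, with $|e_u|\leq\varepsilon$. Then there are
self-adjoint non-commutative power series $\Phi_i=\sum_u\Phi_{i,u}x^u$,
with $\sum_u|\Phi_{i,u}|3^{|u|}\leq4$, such that
$\Phi_1(s),\dots,\Phi_d(s)$ have the free cumulants $\kappa^0+e$.
\end{theorem}

The proof is in Appendix~\ref{app:real}. For $d=1$ the existence of a
distribution with these cumulants is the result of~\cite{BV}.

To obtain matrices we use two standard facts~\cite[Chapter 5]{AGZ}. The
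norm of a GUE matrix tends to $2$ almost surely. Independent GUE matrices
$\bb S_i$ are almost surely asymptotically free from each other and from
any bounded deterministic family with convergent mixed moments. We take
$\Phi_i(\bb S)$ if all $\|\bb S_i\|\leq3$, and zero otherwise. The series
converge uniformly in norm on this event. So we get a unitarily invariant
ensemble with cumulants $\kappa^0+e$, asymptotically free from any such
deterministic family.

A Ginibre matrix can be written as $(\bb S_1+i\bb S_2)/\sqrt2$, and
cumulants are multilinear. The same recipe therefore applies to a family of
independent Ginibre matrices and their adjoints. We shall use it in this
form.

\section{Ensembles with the Ginibre Green's function}\label{sec:gin}

\subsection{Large matrices}

Let $m^0$ and $\kappa^0$ now be the limiting moments and cumulants of one
Ginibre matrix. Close to $m^0$, the class sums are the only constraints.

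\begin{theorem}\label{thm:gin}
For every $n$ there is $\varepsilon>0$ such that the following holds. Let
$\Delta$ be a cyclic Hermitian array on the words of length $1,\dots,n$,
with $|\Delta_u|\leq\varepsilon$. An ensemble with the Ginibre quaternionic
Green's function and with
\[
m_u=m^0_u+\Delta_u\qquad(1\leq|u|\leq n)
\]
exists if and only if all class sums of $\Delta$ vanish. It can then be
chosen unitarily invariant, with eigenvalues obeying the circular law.
\end{theorem}

\begin{proof}
Necessity follows from Proposition~\ref{prop:class}. Suppose that the class
sums vanish, so that $\Delta$ is invisible to the quaternionic $\Lambda$.
Let $\kappa^0+e$ be the cumulants of $m^0+\Delta$ up to order $n$, and put
$e_u=0$ for $|u|>n$. The array $e$ is cyclic and Hermitian. Its entries are
polynomials in $\Delta$ that vanish at $\Delta=0$, so they are small.

We show by induction that $e$ is invisible. Assume this for
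$e^{(1)},\dots,e^{(j-1)}$, where $j\leq n$, and let $m'$ be the moments
associated with $\kappa^0+e^{(1)}+\dots+e^{(j-1)}$. By
Lemma~\ref{lem:inv}(b), $m'-m^0$ is invisible. At order $j$ the cumulants
of order $j$ enter~\eqref{eq:mc} only through the partition with one block.
Hence $e^{(j)}=\Delta^{(j)}-(m'-m^0)^{(j)}$, which is invisible.

Theorem~\ref{thm:real} gives an ensemble $\bb Y'$ with cumulants
$\kappa^0+\sum_j2^{j/2}e^{(j)}$. Take an independent Ginibre matrix $\bb C$
and put $\bb Y=(\bb Y'+\bb C)/\sqrt2$. Its cumulants are $\kappa^0+e$. It
has the required moments, and by Lemma~\ref{lem:inv}(b) it has the Ginibre
Green's function.

By a theorem of \'Sniady~\cite{Sn}, if a fixed nonzero multiple of an
independent Ginibre matrix is added to an ensemble, the eigenvalue
distribution of the sum converges almost surely to the Brown measure of its
limit. The Brown measure is determined by the laws of $|y-z|$, hence
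by~\eqref{eq:off}. Here it is therefore uniform on the unit disc.
\end{proof}

\subsection{The moments that can be read off}

\begin{corollary}\label{cor:words}
The moment $m_u$ is determined by the quaternionic Green's function for all
ensembles if and only if $\bb Y^u$ is, up to rotation, one of
\begin{equation}
\bb Y^p(\bb Y^\dagger)^q,\qquad(\bb Y\bb Y^\dagger)^j,\qquad
\bb Y(\bb Y\bb Y^\dagger)^j,\qquad\bb Y^\dagger(\bb Y\bb Y^\dagger)^j .
\label{eq:list}
\end{equation}
Any other moment takes a continuum of values already among the ensembles
with the Ginibre Green's function.
\end{corollary}

\begin{proof}
The words~\eqref{eq:list} are those with $j\leq1$ or $p+q\leq2j+1$. Their
classes consist of the rotations of one word, so
Proposition~\ref{prop:class} applies.

Every other class contains two words that are not rotations of each other.
Indeed, let $j\geq2$. If $p\geq j+2$, the runs of the letter $1$ can have
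the lengths $(p-j+1,1,\dots,1)$ or $(p-j,2,1,\dots,1)$. The case
$q\geq j+2$ is symmetric. If $p=q=j+1$, the double $1$ may or may not be
followed directly by the double $\bar1$.

For $u$ in such a class there is thus a cyclic array $\Delta$ with zero
class sums and $\Delta_u\neq0$. The map $u\mapsto u^*$ exchanges the
classes $(p,q,j)$ and $(q,p,j)$. So the Hermitian arrays $\Delta+\Delta^*$
and $i(\Delta-\Delta^*)$ also have zero class sums, and one of them is
nonzero at $u$. Apply Theorem~\ref{thm:gin} to its small real multiples.
\end{proof}

For instance, the fourth moment of the singular values of $\bb Y^2$ equals
$3$ for the Ginibre ensemble. It can be given any value close to $3$ while
the circular law, and the limiting singular value laws of all the shifts
$\bb Y-z$, stay as they are.

\subsection{Finite matrices}

At a fixed size one can preserve more than the Green's function, although
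the admissible change of the moments then depends on $N$.

\begin{theorem}\label{thm:finite}
Let $N\geq n$. Let $\Delta$ be a cyclic Hermitian array on the words of
length $n$, with zero class sums, and sufficiently small in terms of $N$.
Then there is a smooth, positive, unitarily invariant probability density
on the complex $N\times N$ matrices such that
\begin{enumerate}
\item for each $z\in\mathbb C$, the joint law of the $N$ singular values of
$\bb Y-z$ is exactly the same as for a Ginibre matrix;
\item for $|u|=n$, the average of $\tr\bb Y^u$ equals its Ginibre value
plus $\Delta_u$.
\end{enumerate}
\end{theorem}

The proof, which does not use Theorem~\ref{thm:real}, is in
Appendix~\ref{app:finite}.

\section{Time-lagged correlation matrices}\label{sec:lag}

The matrix~\eqref{eq:Y} is in general far from the Ginibre ensemble, so
Theorem~\ref{thm:real} does not apply to it directly. We shall perturb the
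data $\bb X$ instead. The Green's function of $\bb Y$ depends on the data
through a Green's function of a larger size. We therefore first need arrays
that are invisible at a given size $k$.

\subsection{Going higher with the block size}

For a homogeneous polynomial $g$ of degree $n$, let $g^\circ$ be obtained
by replacing each word by the sum of its $n$ rotations. Then $g^\circ$ is
cyclic, and $\Tr g^\circ=n\Tr g$ on matrices. Put
\begin{equation}
\nu(k)=(2k+3)\lceil\log_22k\rceil+2 .
\end{equation}

\begin{lemma}\label{lem:AL}
There is a homogeneous polynomial $g(\zeta_1,\zeta_{\bar1})$ of degree
$\nu(k)$ that vanishes on all pairs of $k\times k$ matrices and has
$g^\circ\neq0$.
\end{lemma}

\begin{proof}
The Amitsur--Levitzki theorem~\cite{AL} states that the fully
antisymmetrized product of any $2k$ matrices of size $k$ is zero. We encode
its arguments in two letters. Let $\ell=\lceil\log_22k\rceil$, choose
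distinct monomials $W_1,\dots,W_{2k}$ of degree $\ell$, and set
\[
g=\zeta_{\bar1}\,\zeta_1^{3\ell}\,\zeta_{\bar1}
\sum_{\sigma\in S_{2k}}\operatorname{sgn}(\sigma)\,
W_{\sigma(1)}\cdots W_{\sigma(2k)} .
\]
Then $g$ vanishes on $k\times k$ matrices. At most one $W_i$ equals
$\zeta_1^\ell$, so a run of $\zeta_1$ inside the product has length at most
$3\ell-2$. The run $\zeta_1^{3\ell}$ thus marks the beginning of each word
on the circle. Words coming from different permutations are consequently
not rotations of each other, and they cannot cancel in $g^\circ$.
\end{proof}

\subsection{The general matrix $\frac1T\bb X\bb A\bb X^\dagger$}

Let $\bb X$ have independent standard complex Gaussian entries, and let
$N/T\to r\in(0,\infty)$. Let the $T\times T$ matrices $\bb A$ be
deterministic and uniformly bounded in norm, with convergent mixed moments.
Write
\[
h=\lim\tr\bb A\bb A^\dagger,\qquad h'=\lim\tr\bb A^2 .
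\]
For $|\omega|=1$, the squared normalized Hilbert--Schmidt norm of
$\bb A^\dagger-\omega\bb A$ tends to $2h-2\operatorname{Re}(\omega h')$. So
$|h'|\leq h$, and equality means that $\bb A$ is asymptotically, in this
norm, a complex multiple of a Hermitian matrix.

\begin{theorem}\label{thm:main}
Let $\bb Y=\frac1T\bb X\bb A\bb X^\dagger$, under the assumptions above.\\
\emph{(a)} If $|h'|=h$, every ensemble with the quaternionic Green's
function of $\bb Y$ has the mixed moments of $\bb Y$.\\
\emph{(b)} Let $|h'|<h$ and $k\geq1$. There are a word $u$ of length
$\nu(9k)$ and a number $J\neq0$ with the following property. For every
sufficiently small real $\theta$ there are random $N\times T$ matrices
$\tilde{\bb X}$ such that the ensemble
$\tilde{\bb Y}=\frac1T\tilde{\bb X}\bb A\tilde{\bb X}^\dagger$ shares with
$\bb Y$ all Green's functions of size $k$, while
\[
\lim\tr\tilde{\bb Y}^u=\lim\tr\bb Y^u+\theta J .
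\]
\end{theorem}

\begin{proof}
(a) The norm of $\bb X/\sqrt T$ stays bounded almost surely. Hence, for a
suitable $\omega$, $\bb Y^\dagger-\omega\bb Y$ tends to zero in the
normalized Hilbert--Schmidt norm, and so does $[\bb Y,\bb Y^\dagger]$. Now
use Corollary~\ref{cor:normal}.

(b) Put $n=\nu(9k)$. We proceed in four steps.

\emph{Step 1: splitting the data.} Let $L=N+T$, and let $\bb P_N,\bb P_T$
be the projections onto the two summands of
$\mathbb C^L=\mathbb C^N\oplus\mathbb C^T$. We regard $\bb A$, $\bb X$ and
$\bb Y$ as blocks of $L\times L$ matrices. For a small fixed $\gamma>0$
define
\[
\bb K_1=\gamma\bb P_T,\qquad\bb K_2=\gamma\bb A,\qquad
\bb K_3=\big((1-\gamma^2)\bb P_T-\gamma^2\bb A^\dagger\bb A\big)^{1/2}.
\]
Then $\sum_a\bb K_a^\dagger\bb K_a=\bb P_T$. If $\bb C_1,\bb C_2,\bb C_3$
are independent Ginibre matrices of size $L$, we may therefore write
\begin{equation}
\bb X=\sqrt L\,\bb P_N\sum_{a=1}^3\bb C_a\bb K_a , \label{eq:split}
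\end{equation}
since the $N\times T$ block on the right has independent standard complex
Gaussian entries.

The deterministic matrices have a joint limit, as $\bb K_3$ is a continuous
function of $\bb A^\dagger\bb A$ on $\mathbb C^T$. Let $c_a$, $\pi$ and
$\alpha^i_{ab}$, $i\in\{1,\bar1\}$, be the limits of $\bb C_a$, $\bb P_N$
and $\frac LT\bb K_a\bb A_i\bb K_b^\dagger$, with $\varphi$ the limit of
$\frac1L\Tr$. Then $\bb Y$ and $\bb Y^\dagger$ converge to
\begin{equation}
y_i=\sum_{a,b}\pi\,c_a\,\alpha^i_{ab}\,c_b^*\,\pi,\qquad i\in\{1,\bar1\}.
\label{eq:yi}
\end{equation}
The mixed moments of the $N\times N$ matrix $\bb Y$ are
$\varphi(y^u)/\varphi(\pi)$, where $\varphi(\pi)=r/(1+r)$.

Consider the $3\times3$ matrices $\mu^i_{ab}=\varphi(\alpha^i_{ab})$. We
have
\[
(\mu^1_{12},\mu^1_{21})=\gamma^2(h,h'),\qquad
(\mu^{\bar1}_{12},\mu^{\bar1}_{21})=\gamma^2(\overline{h'},h).
\]
Since $|h'|<h$, the matrices $\mu^1$ and $\mu^{\bar1}$ are linearly
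independent.

\emph{Step 2: perturbing the data.} Use the six letters $a,\bar a$ for
$c_a,c_a^*$. Let $\mathcal I$ be the complex vector space of cyclic arrays
of degree $2n$ in these letters whose trace vanishes on all $6$-tuples of
$9k\times9k$ matrices. For a small Hermitian $e\in\mathcal I$, the recipe
after Theorem~\ref{thm:real} gives matrices $\tilde{\bb C}_a$ whose
cumulants are those of the $\bb C_a$ plus $e$. Define $\tilde{\bb X}$ by
putting $\tilde{\bb C}_a$ into~\eqref{eq:split}. The limit $\tilde y_i$ is
then given by~\eqref{eq:yi} with $\tilde c_a$ in place of $c_a$.

Both $(c_a)$ and $(\tilde c_a)$ are free from $(\pi,\alpha^i_{ab})$. So the
cumulants of the full tuple $(c_a,c_a^*,\pi,\alpha^i_{ab})$ change exactly
by $e$. By Lemma~\ref{lem:inv}, $(\id\otimes\varphi)(\mathcal F^j)$ is
unchanged for every $j$ and every $9k\times9k$ matrix $\mathcal F$ whose
entries are linear combinations of the members of this tuple.

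Let $\Gamma_1,\Gamma_{\bar1}$ be arbitrary $k\times k$ matrices.
By~\eqref{eq:yi},
\[
\sum_i\Gamma_i\otimes y_i
=\mathcal F_1\mathcal F_2\mathcal F_3\mathcal F_4\mathcal F_5 .
\]
Here $\mathcal F_1=\mathcal F_5=1_k\otimes\pi$, the block row
$\mathcal F_2$ has the entries $1_k\otimes c_a$,
$\mathcal F_4=\mathcal F_2^*$, and $\mathcal F_3$ has the blocks
$\sum_i\Gamma_i\otimes\alpha^i_{ab}$. Form the matrix
\[
\mathcal F=\begin{pmatrix}
0&\mathcal F_1&0&0&0\\ 0&0&\mathcal F_2&0&0\\ 0&0&0&\mathcal F_3&0\\
0&0&0&0&\mathcal F_4\\ \mathcal F_5&0&0&0&0\end{pmatrix}
\]
of size $k+k+3k+3k+k=9k$. The first diagonal block of $\mathcal F^{5j}$ is
$(\sum_i\Gamma_i\otimes y_i)^j$, so its expectation is unchanged. This
holds for all $\Gamma$ and $j$. Hence $\tilde{\bb Y}$ and $\bb Y$ share all
Green's functions of size $k$.

\emph{Step 3: the change of a moment.} Let $|u|=n$, and expand
$\varphi(\tilde y^u)$ using~\eqref{eq:yi} and~\eqref{eq:mc}. Each monomial
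has exactly $2n$ factors $\tilde c_a$ or $\tilde c_b^*$. The array $e$
contributes only when all of them form one block. Summing over the
partitions of the gaps of that block gives $n$ factors
$\varphi(\pi^2)=\varphi(\pi)$ and $n$ factors $\varphi(\alpha^i_{ab})$.
Thus, exactly,
\begin{equation}
\begin{aligned}
\lim\tr\tilde{\bb Y}^u-\lim\tr\bb Y^u&=\varphi(\pi)^{n-1}J_u(e),\\
J_u(e)&=\sum_{a_1,b_1,\dots,a_n,b_n}e_{a_1\bar b_1\ldots a_n\bar b_n}
\prod_{j=1}^n\mu^{u_j}_{a_jb_j}.
\end{aligned}\label{eq:J}
\end{equation}

\emph{Step 4: the choice of $e$.} By Step 1 there are $3\times3$ matrices
$\chi^1,\chi^{\bar1}$ with
$\sum_{a,b}\chi^i_{ab}\mu^{i'}_{ab}=\delta_{ii'}$. Take $g$ from
Lemma~\ref{lem:AL} for the size $9k$, and put
\[
\eta_i=\sum_{a,b}\chi^i_{ab}\,\zeta_a\zeta_{\bar b},\qquad
f=\big(g(\eta_1,\eta_{\bar1})\big)^\circ .
\]
Then $f\in\mathcal I$. In this polynomial, a rotation by an odd number of
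places gives words starting with a barred letter, and these do not enter
$J_u$. The rotations by an even number of places add up to
$g^\circ(\eta_1,\eta_{\bar1})$. The duality of $\chi$ and $\mu$ now gives
$J_u(f)=g^\circ_u$. We choose $u$ for which this is nonzero.

The space $\mathcal I$ is closed under $e\mapsto e^*$. Indeed,
$e^*(Z)=e(Z')^\dagger$, where $Z'_a=Z_{\bar a}^\dagger$ and
$Z'_{\bar a}=Z_a^\dagger$. As $J_u$ is complex linear, it is nonzero on one
of the Hermitian elements $f+f^*$ and $i(f-f^*)$ of $\mathcal I$. Take $e$
to be $\theta$ times that element, and use~\eqref{eq:J}.
\end{proof}

\subsection{Unit and deep lags, and the size of the blocks}

The lagged correlation matrix of complex Gaussian white noise corresponds
to $\bb A=\frac{T}{T-\tau}\bb D$, where $D_{tt'}=\delta_{t+\tau,t'}$. Let
$\tau\geq1$ and $\tau/T\to\beta\in[0,1)$. This covers both the unit lag and
the deep lags of~\cite{NT}. Read a word $u$ as a walk with steps $\pm1$.
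Then $\tr\bb D^u=0$ unless the walk is closed. If it is closed,
$\tr\bb D^u=\max(0,1-R\tau/T)$, where $R$ is the difference between its
highest and lowest positions. So the mixed moments converge, with $h'=0$
and $h=1/(1-\beta)$. Part (b) of Theorem~\ref{thm:main} therefore applies
for every $r$ and every such lag.

Let $k_n$ be the least $k$ such that every ensemble sharing with $\bb Y$
all Green's functions of size $k$ also shares its mixed moments up to order
$n$.

\begin{corollary}\label{cor:size}
Under the assumptions of Theorem~\ref{thm:main}(b), and in particular for
the lagged correlation matrices above,
\[
\Big(\frac1{18}-o(1)\Big)\frac{n}{\log_2n}\leq k_n\leq n .
\]
The term $o(1)$, for $n\to\infty$, does not depend on $\bb A$ or $r$.
\end{corollary}

\begin{proof}
For a word $u$ of length $l\leq n$ take
$\Lambda_i=\sum_{j:\,u_j=i}E_{j,j+1}$, with matrix units indexed modulo
$l$, and pad with zeros to the size $n$. The entry $(1,1)$ of
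$(\sum_i\Lambda_i\otimes y_i)^l$ is $y^u$. Hence $k_n\leq n$. By
Theorem~\ref{thm:main}(b),
\[
n<\nu(9k_n)\leq(18k_n+3)\lceil\log_218n\rceil+2 ,
\]
which gives the lower bound.
\end{proof}

The theorem also covers traces of products of resolvents, such as the
two-point function introduced in~\cite{NT2} for the off-diagonal overlaps
of eigenvectors. Let $\mathcal Y=\operatorname{diag}(y,y^*)$ and
$\mathcal G(Q)=(Q-\mathcal Y)^{-1}$, and let $E$ be a $2\times2$ matrix
unit. Then $\mathcal G(Q)E\,\mathcal G(Q')$ is the upper right block of
\[
\begin{pmatrix}Q-\mathcal Y&-E\\0&Q'-\mathcal Y\end{pmatrix}^{-1}.
\]
In the same way, the trace of a product of entries of $j$ quaternionic
resolvents is an entry of a Green's function of size $2j$. For fixed $j$,
all these traces together still do not determine the mixed moments.

\section{Conclusions}\label{sec:concl}

The quaternionic Green's function carries the class sums of the mixed
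moments. For the Gaussian models $\frac1T\bb X\bb A\bb X^\dagger$
considered here, these sums fix the individual moments only when the model
is asymptotically Hermitian up to a phase. In all other cases, the lagged
correlation matrices among them, a continuum of different limits has the
same Green's function. These limits share the spectral density and the
eigenvector correlator as computed from $G$ in~\cite{NT}. Blocks of size
$k$ postpone the ambiguity at most to moments of order $O(k\log k)$.

Our construction is perturbative. It moves a moment by a small amount that
does not decrease with $N$, and the data $\tilde{\bb X}$ have dependent
entries. We have not determined the full range of a moment at a fixed
Green's function, even for the Ginibre ensemble. The logarithmic gap in
Corollary~\ref{cor:size} also remains.

\appendix

\section{Realization of prescribed cumulants}\label{app:real}

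We prove Theorem~\ref{thm:real}. We interpolate the cumulants linearly and
look for a velocity field that produces this interpolation. This is Moser's
method~\cite{Mo}, used for free Gibbs states in~\cite{DGS}. The norms are
those of~\cite{GS}, and the series $H_u$ below are Voiculescu's conjugate
variables and their higher-order versions~\cite{V98}. The point is that a
fixed point equation produces them from the cumulants alone, before the
interpolating functional is known to be positive.

\subsection*{Interpolation}

Let $\cA_\rho$ be the Banach $*$-algebra of series $P=\sum_uP_ux^u$ in
self-adjoint indeterminates $x_1,\dots,x_d$, with the norm
$\|P\|_\rho=\sum_u|P_u|\rho^{|u|}$. A norm without a subscript refers to
$\rho=10$. Choose $\varepsilon\leq1/8$ so that
\begin{equation}
\varepsilon\sum_{0\leq|u|<n}(|u|+1)\,12^{|u|}\leq\frac12 . \label{eq:eps}
\end{equation}

Let $\varphi_t$ be the unital linear functional defined by~\eqref{eq:mc}
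with the cumulants $\kappa^0+te$. For complex $|t|\leq2$ these cumulants
have modulus at most $5/4$, and $|NC(j)|\leq4^j$. Together with Cauchy's
estimate this gives
\begin{equation}
|\varphi_t(x^u)|\leq5^{|u|},\qquad
|\partial_t\varphi_t(x^u)|\leq5^{|u|}\qquad(0\leq t\leq1). \label{eq:five}
\end{equation}
So $\varphi_t$ extends to a functional of norm one on $\cA_\rho$ for
$\rho\geq5$. It is tracial and Hermitian, because $e$ is cyclic and
Hermitian.

For $t\in[0,1]$ define the operators
\[
\delta_jx^u=\sum_{u=u'ju''}\varphi_t(x^{u'})\,x^{u''},\qquad
\delta'_jx^u=\sum_{u=u'ju''}x^{u'}\,\varphi_t(x^{u''}).
\]
By~\eqref{eq:five} they have norm at most $1/5$ on $\cA_{10}$, and they are
norm continuous in $t$. For $u=u_1\ldots u_l$ put
\[
\lambda_u(P)=\varphi_t(\delta'_{u_1}\cdots\delta'_{u_l}P),\qquad
\lambda_\emptyset=\varphi_t .
\]
For a monomial $P$ this is a sum over the occurrences of $u$ as a
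subsequence of $P$. Each occurrence contributes the product of the moments
of the $l+1$ gaps. Sorting the partitions in~\eqref{eq:mc} by the block of
the last letter, we get
\begin{equation}
\varphi_t(Px_i)=\lambda_i(P)+t\sum_ue_{ui}\lambda_u(P). \label{eq:rec}
\end{equation}
A letter $j$ of a product $FP$ lies either in $F$ or in $P$, so
\begin{equation}
\lambda_j(FP)=\varphi_t\big((\delta_jF)P\big)
+\varphi_t\big(F\,\delta'_jP\big). \label{eq:leib}
\end{equation}
Both identities extend by continuity to $F,P\in\cA_{10}$.

\subsection*{Conjugate variables}

For $\xi\in\cA_{10}^d$ define recursively
\[
H_\emptyset=1,\qquad H_{uj}=\xi_jH_u-\delta_jH_u ,
\]
so that $H_j=\xi_j$. On the ball $\max_i\|\xi_i-x_i\|\leq1$, induction
shows that $\|H_u\|\leq12^{|u|}$ and that $H_u$ is Lipschitz in $\xi$ with
constant $|u|12^{|u|}$. By~\eqref{eq:eps}, the right side of
\begin{equation}
\xi_i=x_i-t\sum_ue_{ui}H_u \label{eq:fix}
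\end{equation}
maps this ball into itself and is a contraction with constant $1/2$. Hence
\eqref{eq:fix} has a solution, which is continuous in $t$. We claim that
for this solution
\begin{equation}
\varphi_t(PH_u)=\lambda_u(P)\qquad
\text{for all $u$ and all $P\in\cA_{10}$.} \label{eq:conj}
\end{equation}

Let $\Theta_u(P)$ be the left side minus the right side. It is a bounded
functional of $P$, and $\Theta_\emptyset=0$. By traciality
and~\eqref{eq:leib},
\begin{align*}
\varphi_t(PH_{uj})
&=\varphi_t(H_uP\xi_j)-\varphi_t\big((\delta_jH_u)P\big)\\
&=\Theta_j(H_uP)+\varphi_t\big(H_u\,\delta'_jP\big).
\end{align*}
Since $\lambda_u(\delta'_jP)=\lambda_{uj}(P)$, this says that
\[
\Theta_{uj}(P)=\Theta_j(H_uP)+\Theta_u(\delta'_jP).
\]
Let $\vartheta$ be the largest of the norms $\|\Theta_j\|$ over single
letters $j$. By induction, $\|\Theta_u\|\leq|u|12^{|u|}\vartheta$.

Now multiply~\eqref{eq:fix} on the left by $P$, apply $\varphi_t$, and
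use~\eqref{eq:rec}. The result is $\Theta_i=-t\sum_ue_{ui}\Theta_u$.
By~\eqref{eq:eps} it implies $\vartheta\leq\vartheta/2$. Hence
$\vartheta=0$, which proves~\eqref{eq:conj}.

\subsection*{The velocity field}

Differentiate~\eqref{eq:mc} in $t$ for a word $a$. This selects one block
$V$ and gives it the weight $e_{a|V}$. The other blocks sum to the product
of the moments of the $|V|$ gaps of $V$, with $a$ read on a circle. Mark
one element of $V$, divide by $|V|$, and rotate the marked letter to the
end. As $e$ is cyclic and $\varphi_t$ is tracial, we obtain
\[
\partial_t\varphi_t(x^a)=\sum_i\sum_{a=a'ia''}\sum_u
\frac{e_{ui}}{|u|+1}\,\lambda_u(x^{a''}x^{a'}).
\]
Put
\[
v_{t,i}=\sum_u\frac{e_{ui}}{|u|+1}H_u ,
\]
and let $\mathcal L_t$ be the derivation with $\mathcal L_tx_i=v_{t,i}$.
By~\eqref{eq:conj} and traciality,
\begin{equation}
\partial_t\varphi_t(P)=\varphi_t(\mathcal L_tP) \label{eq:cont}
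\end{equation}
for all polynomials $P$. Applying this to $P^*$ and conjugating shows that
it also holds with $v_{t,i}^*$ in place of $v_{t,i}$. We may therefore
replace $v_{t,i}$ by $(v_{t,i}+v_{t,i}^*)/2$. The resulting field is
self-adjoint and continuous in $t$, and $\|v_{t,i}\|\leq1$
by~\eqref{eq:eps}.

\subsection*{The flow}

Consider in $\cA_3^d$ the equation
\[
\partial_t\Phi_t=v_t(\Phi_t),\qquad\Phi_0=x .
\]
On the set $\max_i\|F_i\|_3\leq5$, the substitution $F\mapsto v_t(F)$ is
bounded by $1$, uniformly Lipschitz, and continuous in $t$. So the solution
exists on $[0,1]$, and each of its components has norm at most $4$ in
$\cA_3$. It is self-adjoint by uniqueness.

Since $\|s_i\|=2$, the formula $\psi_t(P)=\varphi\big(P(\Phi_t(s))\big)$
defines a functional of norm one on $\cA_5$. It
satisfies~\eqref{eq:cont} by the chain rule, and $\psi_0=\varphi_0$. It
remains to show that $\psi_1=\varphi_1$. We use Ovsyannikov's argument with
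decreasing radii.

For $5\leq\rho'<\rho\leq10$, the inequality
$j(\rho')^{j-1}(\rho-\rho')\leq\rho^j$ gives
\[
\|\mathcal L_tP\|_{\rho'}\leq\frac{\|P\|_\rho}{\rho-\rho'} .
\]
The difference $\Omega_t=\varphi_t-\psi_t$ has norm at most $2$ on $\cA_5$.
It satisfies $\Omega_t(P)=\int_0^t\Omega_{t'}(\mathcal L_{t'}P)\,dt'$ for
polynomials, and by continuity for $P\in\cA_\rho$ with $\rho>5$. Iterate
this identity $j$ times, lowering the radius from $10$ to $5$ in equal
steps. Then
\[
|\Omega_t(P)|\leq2\,\frac{(j/5)^j}{j!}\,\|P\|
\leq2\Big(\frac35\Big)^j\|P\|\longrightarrow0 .
\]
Thus $\psi_1=\varphi_1$, and the flow at time $1$ is the tuple required in
Theorem~\ref{thm:real}. \qed

\section{Exact construction at finite size}\label{app:finite}

We prove Theorem~\ref{thm:finite}. By the theorem of Procesi and
Razmyslov~\cite{Pr,Ra}, every nontrivial identity among products of traces
of words in $N\times N$ matrices has degree at least $N+1$. The entries of
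$\bb Y$ and $\bb Y^\dagger$ are algebraically independent. Since $N\geq n$,
the products of traces $\tr\bb Y^u$ of total degree $n$ are therefore
linearly independent, when the nonempty words $u$ are taken up to rotation.

Hence there is a linear functional $\ell$ on the homogeneous polynomials of
degree $n$ in the entries of $\bb Y$ and $\bb Y^\dagger$ such that
\[
\ell(\tr\bb Y^u)=\Delta_u,\qquad
\ell(\text{a product of two or more traces})=0 .
\]
We choose it to depend linearly on $\Delta$. As $\Delta$ is Hermitian,
$F\mapsto\overline{\ell(\overline F)}$ satisfies the same conditions, so we
may take $\ell$ real. By averaging, we may also take it invariant under
unitary conjugation. Write $\ell(F)=(\mathcal DF)(0)$, where $\mathcal D$
is a real differential operator with constant coefficients, homogeneous of
order $n$. For an arbitrary polynomial $F$, the number $(\mathcal DF)(0)$
is $\ell$ of its part of degree $n$.

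Let $p_0$ be the density of a Ginibre matrix $\bb C$, and $p_1$ that of
$\bb C/\sqrt2$. Define
\[
p=p_0+(-1)^n\mathcal Dp_1 .
\]
The ratio $\mathcal Dp_1/p_0$ is a polynomial times a decaying Gaussian,
and it is linear in $\Delta$. So $p>0$ for small $\Delta$. For any
polynomial $F$, integration by parts gives
\begin{equation}
\int F\,(p-p_0)=(\mathcal D\hat F)(0),\qquad
\hat F(\bb B)=\int F(\bb B+\bb Z)\,p_1(\bb Z)\,d\bb Z . \label{eq:parts}
\end{equation}
Taking $F=1$ shows that $p$ is a probability density. The polynomials
$\hat F$ and $F$ have the same leading part, so taking $F=\tr\bb Y^u$
proves assertion 2.

For assertion 1, fix $z$ and set
\[
S_j(\bb B)=\tr\big[\big((\bb B-z)(\bb B-z)^\dagger\big)^j\big].
\]
First we check that $(\mathcal DS_j)(0)=0$. Consider the quaternionic
Green's function of the single matrix $\bb B$. Its Taylor term of degree
$n$ in $\bb B$ is $Q^{-1}\sum_{|u|=n}(\tr\bb B^u)(\Lambda Q^{-1})^u$. The
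functional $\ell$ sends this to $Q^{-1}\Delta(\Lambda Q^{-1})$, which is
zero because $\Delta$ has zero class sums. By~\eqref{eq:off}, the $S_j$ are
up to sign the coefficients in the expansion of $iG_{\bar11}/w$ in powers
of $|w|^{-2}$. This proves the claim.

Now let $F(\bb Y)$ be a symmetric polynomial in the squared singular values
of $\bb Y-z$. The density $p_1$ is invariant under left and right
multiplication by unitary matrices. Hence the polynomial $\hat F(\bb B)$
depends only on the singular values of $\bb B-z$. When $\bb B-z$ is real
and diagonal, it is symmetric in the diagonal entries and even in each of
them. It follows that $\hat F$ is a polynomial in $S_1,\dots,S_N$.

The part of degree $n$ of $\hat F$ is thus a linear combination of the
parts of degree $n$ of the $S_j$ and of products of two or more traces. All
of these are annihilated by $\ell$. By~\eqref{eq:parts}, $F$ has the same
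average under $p$ and $p_0$.

The squared singular values of $\bb Y-z$, listed in random order, therefore
have the same joint moments under the two densities. Under both, their sum
has a finite exponential moment, so the joint moments determine the law.
\qed

\end{document}
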